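# The Capacity of Unsourced Random Access on Regular Adder Channels and the Price of No Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the AWGN adder channel, unsourced random access (U-RA) reaches the sum-rate of scheduled transmission. We determine how far this extends. We consider memoryless channels that act on the real sum of the transmitted symbols and satisfy a continuity condition, which we call regularity. Examples are AWGN followed by any memoryless receiver front-end, and additive noise with finite variance and finite differential entropy. Let the known number $K$ of active users and the ratio $M/K$ of messages to users grow at fixed total power. We prove that the capacity under the per-user error criterion is the supremum of the mutual information over *infinitely divisible* inputs, with time sharing. For a fixed rate below capacity and a fixed error probability, decoding takes time linear in the blocklength. Whenever more power would still raise the scheduled capacity, U-RA matches that capacity if and only if Gaussian inputs do. In this range every finite-output channel suffers a strict loss. So does every non-Gaussian noise of the above type, at all but at most one power. The ratio of the two capacities is at least $1/e$, and this constant is best possible. For AWGN with a one-bit receiver, the power penalty tends to $4\ln 2$, or $4.43$ dB, as the rate approaches one bit.

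## I. Introduction

In machine-type communication, many devices send short packets at unpredictable times, and scheduling each packet is expensive. In the U-RA model of Polyanskiy [2] there is no schedule. The active users share one codebook, and the receiver returns an unordered list of messages.

The cost of giving up the schedule has two well-known answers. On the collision channel, a large uncoordinated population obtains only the fraction $1/e$ of the scheduled throughput [3]. On the AWGN adder channel it loses nothing. Fengler, Jung and Caire [1] reached the second conclusion for a sparse regression code (SPARC) concatenated with an outer code, under a decoupling claim for the optimal inner decoder. For unstructured Gaussian codebooks it follows from random coding bounds such as those in [2], [4]. The collision and noise models represent the two views of multiple access contrasted by Gallager [5]. We ask which answer applies to other channels, for example when the noise is impulsive or the receiver quantizes.

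Earlier work treats parts of this question. Yavas, Kostina and Effros [6] analyse i.i.d. codebooks on permutation-invariant channels with a fixed number of users. Gaussian codebooks in non-Gaussian noise are studied in [7], and i.i.d. Gaussian matrices with one-bit observations in [4]. Poisson limits appear in the capacities of particular noiseless multi-frequency channels [8], [9]. For a single user, SPARCs can be matched to a general channel by applying a nonlinear map to the superposition [10]. Separate users cannot apply such a map. To our knowledge, no capacity formula was available for general adder channels in the many-user regime.

Our starting point is that each channel input is a sum of many independent terms, each of which is usually small. Its law is therefore close to an infinitely divisible law. The same constraint is familiar from distributed noise generation in differential privacy [11]. An infinitely divisible law has a Gaussian part and a Poisson jump part. These correspond to dense superposition, as in a SPARC, and to sparse transmission, as in ALOHA.

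For the regular channels of Section II, with $K\to\infty$ and $M/K\to\infty$, our contributions are as follows.

- The U-RA capacity equals $C_{\rm ID}(P)$, the capacity with time sharing when the input must be infinitely divisible (Theorem 1). This covers messages of $\alpha\log_2K$ bits for every $\alpha>1$.
- The same upper bound holds for sporadically active users with individual codebooks. For additive noise, it also holds with $o(K)$ bits of message-dependent control information (Theorem 2).
- If the scheduled capacity $C(P)$ has not saturated, then $C_{\rm ID}(P)=C(P)$ holds exactly when Gaussian inputs achieve $C(P)$ (Theorem 3). This never happens with finitely many outputs. For non-Gaussian noise of finite variance and finite differential entropy, it can happen at no more than one power.
- The infimum of $C_{\rm ID}(P)/C(P)$ over all regular channels is exactly $1/e$ (Theorem 4).
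- For AWGN with a one-bit receiver, we find the exact power penalty at high rates (Theorem 5).

Section II gives the model. Sections III and IV describe the code and its inner decoder. Section V proves the coding theorem. Section VI compares U-RA with scheduled access, and Section VII treats one-bit receivers.

## II. Channel Model

Information is measured in nats, and $h_2$ is the binary entropy function. There are $K$ active users, where $K$ is known. Their messages $w_1,\dots,w_K$ are independent and uniform on a set of size $M=2^B$. All users employ one codebook, with

$$\mathbf x(w)\in\mathbb R^n,\qquad \|\mathbf x(w)\|_2^2\le nP/K.$$

Thus $P>0$ is the total power. The channel input is $\mathbf s=\sum_k\mathbf x(w_k)$. Given $\mathbf s$, the outputs $y_i\sim W(\cdot|s_i)$ are independent and take values in a standard Borel space.

The decoder returns a list $\mathcal L(\mathbf y)$ of at most $K$ messages, and

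$$P_e=\frac1K\sum_{k=1}^K\mathbb P\big(w_k\notin\mathcal L(\mathbf y)\big).$$

We consider any sequence of parameters with

$$K\to\infty,\qquad M/K\to\infty,\qquad \frac{K\ln(M/K)}{n}\to R\in(0,\infty).\tag{1}$$

The division by $K$ inside the logarithm reflects that the list is unordered. When $B/\log K\to\infty$, as in [1], $R$ is the usual sum-rate.

For an input $S\sim\mu$ with output $Y$, write $I(\mu)$ or $I(S)$ for $I(S;Y)$. We call $W$ **regular** if

$$\omega(\delta):=\sup\{I(\mu):\mu\text{ is supported on an interval of length }\delta\}\to0\quad\text{as }\delta\to0.$$

Two families of examples are the following.

1. *AWGN followed by any memoryless channel.* For unit noise variance, data processing gives $\omega(\delta)\le\delta^2/8$.
2. *Additive noise* $Y=S+Z$. Here and below, this means that $Z$ has finite variance and finite differential entropy. If $|S_j|\le\delta_j\to0$, then $\limsup h(S_j+Z)\le h(Z)$. This follows from lower semicontinuity of the divergence from a Laplace law and convergence of first absolute moments.

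**Lemma 1.** Let $W$ be regular.

(a) There is a constant $c_W$ such that $I(\mu)\le c_W+\frac12\ln(1+\operatorname{Var}\mu)$.

(b) The map $s\mapsto W(\cdot|s)$ is uniformly continuous in total variation.

(c) If $S_j-S_j'\to0$ in probability and both sequences have bounded variances, then $I(S_j)-I(S_j')\to0$. $\square$

*Proof.* See Appendix A. ∎

A law is *infinitely divisible* (ID) if, for every $k$, it is the law of a sum of $k$ i.i.d. variables. For a class $\mathcal A$ of laws define

$$C_{\mathcal A}(P)=\sup\Big\{\sum_j\pi_jI(\mu_j):\ \mu_j\in\mathcal A,\ \sum_j\pi_j\operatorname{Var}\mu_j\le P\Big\},\tag{2}$$

where $\pi$ ranges over finite probability vectors. We write $C_{\rm G}$, $C_{\rm ID}$ and $C$ for the classes of Gaussian laws (including point masses), ID laws and all laws. These functions are finite, nondecreasing and concave, and

$$C_{\rm G}\le C_{\rm ID}\le C.$$

Only variances are constrained in (2), because a common offset is asymptotically free. To add $a$ to a channel input, each user adds $a/K$, a contribution of total energy $a^2/K$.

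With such offsets, time division and Shannon's coding theorem show that $C(P)$ is achievable by $K$ scheduled users with individual codebooks and growing message lengths. The usual Fano argument gives the converse. We therefore call $C(P)$ the *scheduled capacity*. For unit-variance AWGN, all three functions equal $\frac12\ln(1+P)$.

## III. Concatenated Coding

We combine slots shared by a bounded number of users, as in [12], with messages divided into sections, as in [1], [13]. The entries of the inner matrix are increments of Lévy processes.

Fix $\epsilon\in(0,1)$ and $R<R_1<C_{\rm ID}(P)$. Reduce the weights in (2) slightly to rational numbers and give the remaining weight to point masses. This yields ID laws $\mu_1,\dots,\mu_\ell$, with repetitions allowed, whose average variance is $P_1<P$ and whose average information exceeds $R_1$. Fix $P_2\in(P_1,P)$.

Let $a_i$ be the mean of $\mu_i$. There is a centred Lévy process $X_i(t)$ with variance $t\operatorname{Var}\mu_i$ such that $a_i+X_i(1)\sim\mu_i$ [14]. By Lemma 1(c), some $\delta\in(0,\epsilon/3)$ satisfies

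$$\frac1\ell\sum_{i=1}^\ell I\big(a_i+X_i(t)\big)>(1+\delta)R_1\qquad\text{whenever }|t-1|\le\delta.\tag{3}$$

We extend the index $i$ periodically.

Fix $\rho<1$ with $\rho R_1>R$. For some $\delta_0>0$ and all large lengths, there are binary codes of rate at least $\rho$ that correct any fraction $\delta_0$ of errors in linear time. Expander codes have this property [15]. They serve as outer codes.

The construction has three more parameters, $T_0$, $J_0$ and $m$. They will be chosen large in this order, independently of $n,K,M$.

**Slots.** Choose $G=2^g$ so that $T=\lfloor K/G\rfloor$ lies in $[T_0,2T_0)$. The frame contains $G$ slots.

**Inner matrix.** Let $m$ be a multiple of $\ell$ and put

$$J=\Big\lfloor \frac{mR_1}{T\ln2}\Big\rfloor.$$

The matrix $\mathbf A\in\mathbb R^{m\times2^J}$ has independent entries. Those in row $i$ are distributed as $X_i(1/T)$. A transmitter replaces a column by zero if its energy exceeds $mP_2/T$.

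**Encoding.** The first $g$ message bits select a slot. The next $J_0$ bits form a signature. The remaining bits are encoded by the outer code into

$$L=\Big\lceil\frac{B-g-J_0}{\rho(J-J_0)}\Big\rceil$$

pieces of $J-J_0$ bits. Each piece, together with the signature, selects a column of $\mathbf A$. The user sends these columns consecutively in the $L$ sections of its slot. In addition, every user adds $\mathbf a/K$ to every section of every slot, where $\mathbf a=(a_1,\dots,a_m)$.

Gaussian laws $\mu_i$ give the usual Gaussian inner matrix. Compound Poisson laws give matrices that are sparse apart from a constant in each row.

## IV. Inner Channel

In one section, a set $A^*\subset[1:2^J]$ of columns is sent. The receiver does not know its size. We use threshold tests on subsets, in the manner of [4], [6].

**Lemma 2.** Fix $T$ with $(1-\delta)T\ge1$. There is a decoder, using a fixed finite quantization of the outputs, with the following property. For every $A^*$ with $\big||A^*|-T\big|\le\delta T$, its error probability averaged over $\mathbf A$ is at most $\epsilon_m$, where $\epsilon_m\to0$ as $m\to\infty$. $\square$

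*Proof.* Put $t=|A^*|$. By the law of large numbers, the probability that a column in $A^*$ is replaced by zero vanishes. It therefore suffices to analyse the unmodified matrix.

The input in row $i$ is distributed as $a_i+X_i(t/T)$. Mutual information is the supremum over finite output quantizations, and only finitely many input laws occur. By (3), we can thus fix one quantization for which the average information $I_t$ per row satisfies

$$I_t>tR_1/T\tag{4}$$

for all admissible $t$.

For a set $A$ of columns and $j\ge0$, consider the input formed by $\mathbf a$, the columns in $A$, and $j$ fresh independent random columns. Let $Q_j(\mathbf y|A)$ be the law of the quantized output, averaged over the fresh columns. The decoder *accepts* a set $A$ with $1\le|A|\le2T$ if

$$Q_0(\mathbf y|A)>m\,2^{J|A\setminus A_0|}\,Q_j(\mathbf y|A_0)\quad\text{for all }A_0\subsetneq A,\ 0\le j\le2T.\tag{5}$$

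It returns the union of the accepted sets.

*False sets.* Let $A\not\subset A^*$. Put $A_0=A\cap A^*$, $d=|A\setminus A_0|$ and $j=|A^*\setminus A_0|$. Given all columns in $A$, the output has law $Q_j(\cdot|A_0)$. Summing (5) over the outputs that satisfy it shows that $A$ is accepted with probability at most $2^{-Jd}/m$. There are at most $2^{Jd}$ such sets for each pair $(A_0,d)$. The probability of accepting any of them is therefore at most $2T\,2^{2T}/m$.

*The true set.* Fix $A_0\subsetneq A^*$ and put $d=t-|A_0|$. Let $\xi_1,\dots,\xi_t$ be the transmitted entries in one row. They are i.i.d. and enter symmetrically, so $I(\xi_k;Y|\xi_1,\dots,\xi_{k-1})$ is nondecreasing in $k$. The last $d$ of these terms therefore make up at least the fraction $d/t$ of their total. By the law of large numbers and (4),

$$\frac1m\ln\frac{Q_0(\mathbf y|A^*)}{Q_d(\mathbf y|A_0)}$$

converges in probability to a constant strictly larger than $dR_1/T$. Note that $dR_1/T\ge dJ\ln2/m$. Markov's inequality also gives

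$$\mathbb P\big(Q_j(\mathbf y|A_0)>mQ_d(\mathbf y|A_0)\big)\le1/m$$

for each $j$. Hence $A^*$ passes all of its finitely many tests with probability tending to one. ∎

## V. Analysis of the Concatenated Scheme

We count operations on a unit-cost random access machine. Quantizing an output symbol counts as one operation.

**Theorem 1.** Let $W$ be regular and consider the limit (1).

(a) If $R<C_{\rm ID}(P)$ and $\epsilon>0$, then eventually there is a code with $P_e\le\epsilon$ and decoding time $O(n)$. The implied constant depends on $W,P,R,\epsilon$.

(b) Every sequence of codes satisfies $\liminf P_e\ge1-C_{\rm ID}(P)/R$.

Thus the U-RA capacity is $C_{\rm ID}(P)$. $\square$

### A. Achievability

*Proof of Theorem 1(a).* The scheme occupies $n_0=GLm$ channel uses. We have $G\le K/T$ and $(B-g)\ln2=\ln(M/K)+O(1)$. Therefore

$$\frac{n_0}{n}\le\frac{Rm}{\rho T(J-J_0)\ln2}+o(1).$$

As $m\to\infty$, the first term tends to $R/(\rho R_1)<1$ for each of the finitely many values of $T$. So $n_0\le n$ eventually, and unused symbols are set to zero.

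The columns sent by one user have total energy at most

$$\frac{LmP_2}{T}\le\frac nK\cdot\frac{T+1}{T}P_2.$$

Choose $T_0$ so large that $(1+1/T_0)P_2<P$. The offset has energy $O(n/K^2)$, so the triangle inequality gives the energy constraint for large $K$.

The receiver applies Lemma 2 to each section. If the first section of a slot yields more than $2T$ symbols, it discards the slot. Otherwise it reads the signatures from that section. For each signature, it takes from every section a piece carrying that signature, or zeros if there is none. It then runs the outer decoder. Finally, it truncates the overall list to $K$ entries. The inner decoder is a table of constant size, so the total time is $O(GL)=O(n)$.

Call a slot *good* if:

- its load is within $\delta T$ of $T$;
- its users have distinct signatures;
- its first section is decoded correctly;
- at most a fraction $\delta_0$ of its sections are decoded incorrectly.

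A good slot returns exactly its transmitted messages.

The load of a slot is binomial, with mean in $[T,T+1)$ and variance at most $T+1$. Distinct signatures imply distinct columns in each section, chosen independently of $\mathbf A$. By the inequalities of Chebyshev and Markov, the probability $\beta$ that a slot is not good satisfies

$$\beta\le\frac{T+1}{(\delta T-1)^2}+2T^22^{-J_0}+\epsilon_m(1+1/\delta_0),$$

provided $\delta T_0>1$.

Each good slot serves at least $(1-\delta)T$ users. Each other slot adds at most $2T$ entries, and so displaces at most $2T$ correct entries in the truncation. Averaged over $\mathbf A$,

$$P_e\le1-\frac{GT}{K}\big[(1-\delta)(1-\beta)-2\beta\big]\le\delta+\frac1{T+1}+3\beta.$$

This is below $\epsilon$ when $T_0,J_0,m$ are chosen large in turn. Some realization of $\mathbf A$ performs at least as well as the average. ∎

### B. Converse

Call a law *$\delta$-split* if it is the law of $a+\xi_1+\dots+\xi_k$, where $a$ is constant, the $\xi_j$ are independent, and $\mathbb P(|\xi_j|>\delta)\le\delta$ for all $j$. Khinchin's theorem says that a weak limit of $\delta_j$-split laws with $\delta_j\to0$ is ID [14, Theorem 9.3].

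Let $\lambda_0\ge0$ be the slope of a supporting line of $C_{\rm ID}$ at $P$. Every ID law of finite variance then satisfies

$$I(\mu)\le C_{\rm ID}(P)+\lambda_0(\operatorname{Var}\mu-P).\tag{6}$$

**Lemma 3.** Let $\eta>0$. For sufficiently small $\delta$, every $\delta$-split law of finite variance satisfies

$$I(\mu)\le C_{\rm ID}(P)+\lambda_0(\operatorname{Var}\mu-P)+\eta(1+\operatorname{Var}\mu).\tag{7}$$

For sufficiently large $K$, so does every sum of $K$ i.i.d. variables of finite variance. $\square$

*Proof.* By Lemma 1(a), all laws violating (7) have variance at most some $V$. Suppose that $S_j$ violates (7) and is $\delta_j$-split, with $\delta_j\to0$. Along a subsequence, $\operatorname{Var}S_j\to v$ and $S_j-\mathbb ES_j$ converges in law to some $S_\infty$. This limit is ID and has variance at most $v$.

By Skorokhod's representation and Lemma 1(c),

$$I(S_j)-I(\mathbb ES_j+S_\infty)\to0.$$

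Applying (6) to $\mathbb ES_j+S_\infty$ contradicts the violation of (7).

Finally, by centring and Chebyshev's inequality, a sum of $K$ i.i.d. variables with total variance at most $V$ is $\delta$-split once $K\ge V/\delta^3$. ∎

*Proof of Theorem 1(b).* Each $s_i$ is a sum of $K$ i.i.d. variables, and $\sum_i\operatorname{Var}s_i\le nP$. Since the channel is memoryless, Lemma 3 gives

$$I(w_1,\dots,w_K;\mathbf y)\le\sum_{i=1}^nI(s_i;y_i)\le n\big(C_{\rm ID}(P)+o(1)\big),\tag{8}$$

uniformly over codebooks. Independence of the messages and Fano's inequality for lists give

$$I(w_1,\dots,w_K;\mathbf y)\ge\sum_kI(w_k;\mathbf y)\ge K(1-P_e)\ln(M/K)-K\ln2.\tag{9}$$

Dividing by $n$ proves the claim. ∎

The next result shows that two natural relaxations of the model do not remove this bound.

**Theorem 2.**

(a) *Individual codebooks.* Let $W$ be regular. Each of $K/p$ users is independently active with probability $p$. An active user sends a uniformly chosen word from its own codebook of size $M_0$, with energy at most $nP/K$. Inactive users send zero. Let $KP_e$ be the expected number of users whose activity or message is decoded incorrectly. If $p\to0$, $P_e\to0$ and $K\ln(M_0/p)/n\to R$, then $R\le C_{\rm ID}(P)$.

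(b) *Control information.* Consider U-RA with additive noise in the limit (1). A controller that knows all messages announces $U$, with $H(U)\le rK$, to the users and the receiver before transmission. The common codebook may depend on $U$ and always obeys the energy constraint. If $P_e\to0$, then

$$\big(1-3\sqrt{r/2}\big)R\le C_{\rm ID}(P).\qquad\square$$

*Proof.* (a) Each $s_i$ is $p$-split and $\sum_i\operatorname{Var}s_i\le nP$. So (8) holds with the users' states in place of the messages. These states have total entropy at least $K\ln(M_0/p)$. By Fano's inequality and concavity, their conditional entropy is at most

$$KP_e\ln\frac{eM_0}{pP_e}=o\big(K\ln(M_0/p)\big).$$

(b) We use Marton's inequality [16]. A law on $K$ coordinates with divergence $D$ from a product law can be coupled to that product law so that on average at most $\sqrt{KD/2}$ coordinates differ.

Apply this to the messages conditionally on $U$. The average divergence is at most $H(U)$. We obtain i.i.d. uniform messages $w_k'$, independent of $U$, such that the number $j$ of indices with $w_k'\ne w_k$ has mean at most $\gamma K$, where $\gamma=\sqrt{r/2}$.

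Let $\Delta$ list the old and the new messages at those indices, as two multisets. For $j\le K\le M$,

$$\ln\binom{M+j-1}{j}\le j\ln(M/K)+2K.$$

Hence $H(\Delta)\le2\gamma K\ln(M/K)+O(K)$.

Let $\mathbf y'$ be the output for the messages $w_k'$ with the same noise. Because the noise is additive, $(\mathbf y',\Delta,U)$ determines $\mathbf y$. It therefore determines a list that misses on average at most a fraction $P_e+\gamma$ of the $w_k'$. Applying (8) and (9) conditionally on $U$ gives

$$K(1-P_e-\gamma)\ln(M/K)-K\ln2\le n\big(C_{\rm ID}(P)+o(1)\big)+H(\Delta).$$

Dividing by $n$ finishes the proof. ∎

**Remark 1.** Collision-free scheduling of a known set of active users needs only a constant number of broadcast bits per user [17]. For additive noise, part (b) shows that this order is necessary for any fixed gain over $C_{\rm ID}$.

## VI. Comparison with Scheduled Access

### A. When coordination has no value

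The support of optimal inputs has been studied for many noise laws, for example in [18]. We need only a tail estimate. An active power constraint forces optimal inputs to have sub-Gaussian tails, and Poisson jumps do not allow this.

**Theorem 3.** Let $W$ be regular and assume $C(P)<\sup_{P'}C(P')$. Then

$$C_{\rm ID}(P)=C(P)\quad\Longleftrightarrow\quad C_{\rm G}(P)=C(P).\qquad\square$$

*Proof.* Only the implication from left to right needs an argument. By assumption, $C$ has a supporting line at $P$ with slope $\lambda>0$. Put $\Gamma=C(P)-\lambda P\ge0$ and define the deficiency

$$d(\mu)=\Gamma+\lambda\operatorname{Var}\mu-I(\mu)\ge0.$$

By Lemma 1(a), $\Gamma'=\sup_\mu[I(\mu)-\frac\lambda2\operatorname{Var}\mu]$ is finite. The two definitions give

$$\tfrac\lambda2\operatorname{Var}\mu\le\Gamma'+d(\mu),\qquad I(\mu)\le2\Gamma'+d(\mu).\tag{10}$$

*Step 1: a tail bound.* Let $S\sim\mu$ have mean $a$. Put $E=\{|S-a|>t\}$ and $p=\mathbb P(E)$. Revealing the indicator of $E$ gives

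$$I(\mu)\le h_2(p)+(1-p)\Gamma+\lambda\,\mathbb E[(S-a)^2;E^c]+p\Gamma'+\tfrac\lambda2\,\mathbb E[(S-a)^2;E].$$

Since $h_2(p)\le p\ln(e/p)$, it follows that

$$\tfrac\lambda2t^2p\le p\ln(e/p)+p\Gamma'+d(\mu).\tag{11}$$

*Step 2: nearly optimal ID laws are nearly Gaussian.* Let $\mu_j$ be ID with $d(\mu_j)\to0$. By (10), a subsequence of the centred laws converges to the law of some $S_\infty$, which is again ID. By (11), at all continuity points $t$,

$$\mathbb P(|S_\infty|>t)\le\exp(1+\Gamma'-\lambda t^2/2).\tag{12}$$

Suppose that the Lévy measure of $S_\infty$ is nonzero. After a reflection if necessary, it gives mass $\theta\in(0,\infty)$ to $[b,\infty)$ for some $b>0$. Then $S_\infty$ is the independent sum of a variable $S'$ and a Poisson$(\theta)$ number of jumps, each at least $b$. For a median $c$ of $S'$,

$$\mathbb P(S_\infty\ge c+kb)\ge\tfrac12e^{-\theta}\theta^k/k!.$$

This contradicts (12) for large $k$. So $S_\infty$ is Gaussian, and its variance is at most the lower limit of the variances along the subsequence.

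Together with Lemma 1(c), this proves the following. For each $\epsilon>0$ there is $\eta>0$ such that every ID law $\mu$ with $d(\mu)\le\eta$ admits a Gaussian law $\tilde\mu$ with

$$I(\tilde\mu)\ge I(\mu)-\epsilon,\qquad\operatorname{Var}\tilde\mu\le\operatorname{Var}\mu+\epsilon.$$

*Step 3: time sharing.* Assume $C_{\rm ID}(P)=C(P)$. Choose ID laws in (2) with value at least $C(P)-\epsilon'$. Then $\sum_j\pi_jd(\mu_j)\le\epsilon'$, and (10) gives

$$\sum_{j:\,d(\mu_j)>\eta}\pi_jI(\mu_j)\le(1+2\Gamma'/\eta)\epsilon'.\tag{13}$$

Replace the laws in (13) by point masses, and the others by their Gaussian counterparts. Letting $\epsilon'\to0$ gives $C_{\rm G}(P+\epsilon)\ge C(P)-\epsilon$. The concave function $C_{\rm G}$ is continuous at $P$, so the result follows. ∎

**Corollary 1.** If a regular channel has finitely many outputs and $C(P)<\sup_{P'}C(P')$, then $C_{\rm ID}(P)<C(P)$. $\square$

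**Corollary 2.** Let the noise $Z$ be additive and non-Gaussian, with finite variance and finite differential entropy. Then $C_{\rm ID}(P)<C(P)$ for all $P>0$, with at most one exception. There is no exception unless

$$0<\sigma_*^2<\operatorname{Var}Z,\qquad\text{where }\ \sigma_*^2=\inf\{z>0:\mathbb Ee^{Z^2/(2z)}<\infty\}.\qquad\square$$

*Proof.* See Appendix B. ∎

In particular, the loss is strict at every power for uniform noise, Laplace noise, and nontrivial finite scale mixtures of centred Gaussians.

### B. The largest possible loss

**Theorem 4.**

(a) For every regular channel and $0<\theta\le1$,

$$C_{\rm ID}(\theta P)\ge\theta e^{-\theta}C(P).\tag{14}$$

In particular, $C_{\rm ID}(P)\ge C(P)/e$. For additive noise, $C_{\rm ID}(P)\ge(1-1/e)C(P)$.

(b) For every $P>0$ there is a sequence of regular finite-output channels along which

$$C_{\rm ID}(P)/C(P)\to1/e,\qquad C_{\rm G}(P)/C(P)\to0.\qquad\square$$

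*Proof.* (a) Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\mu$ and mean $a$. Let $N$ be an independent Poisson$(\theta)$ variable. Then

$$S=a+\sum_{j=1}^N(\xi_j-a)$$

is ID with variance $\theta\operatorname{Var}\mu$. Since $N-S-Y$ is a Markov chain,

$$I(S;Y)\ge I(S;Y|N)\ge\mathbb P(N=1)I(\mu).$$

Applying this to each law in (2) proves (14). For additive noise, conditioning also on $\xi_2,\xi_3,\dots$ shows that each value $N\ge1$ contributes at least $I(\mu)$.

(b) Let $D=\{2,4,\dots,2^q\}$. A nonzero difference of two elements of $D$ determines the ordered pair. On input $s$, the channel outputs $a\in D$ with probability $(1-5|s-a|)_+$, and otherwise an erasure $\mathsf e$. The output is finite and the transition probabilities are Lipschitz, so the channel is regular.

After rescaling the input, the uniform law on $D$ has variance at most $P$. Hence $C(P)\ge\ln q$. The upper bounds below hold at all variances, so we can ignore the rescaling.

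Write an ID input as $S=\xi_1+\dots+\xi_k$, with i.i.d. terms of law $F$ and $k\ge2$. Fix $\delta>0$. Call $x$ *light* if $F([x-2/5,x+2/5])<\delta$. Put $D^+=D+[-1/5,1/5]$. We claim that for every constant $c$,

$$\mathbb P(\xi_1,\xi_2\text{ light},\ \xi_1+\xi_2+c\in D^+)\le\sqrt{2\delta}.\tag{15}$$

Let $\xi_1'$ be an independent copy of $\xi_1$. By Cauchy–Schwarz, the square of the left side is at most the probability that $\xi_1,\xi_1',\xi_2$ are light and both $\xi_1+\xi_2+c$ and $\xi_1'+\xi_2+c$ lie in $D^+$.

The case $|\xi_1-\xi_1'|\le2/5$ contributes at most $\delta$. Otherwise the two sums lie near distinct elements of $D$. Their difference is the integer nearest to $\xi_1-\xi_1'$, which determines both elements. Given $\xi_1,\xi_1'$, the variable $\xi_2$ is thus confined to an interval of length $2/5$. If that interval contains a light point, it has mass below $\delta$. This proves (15).

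Let $N$ now count the light terms. The points that are not light meet at most $3/\delta$ of the intervals $[j,j+1)$, $j\in\mathbb Z$. On $\{N=0\}$, the number of possible outputs is therefore bounded in terms of $k$ and $\delta$ alone. Since $N$ is binomial, and by (15),

$$\mathbb P(N=1)\le(1-1/k)^{k-1},\qquad\mathbb P(N\ge2,\ Y\ne\mathsf e)\le\binom k2\sqrt{2\delta}.$$

Conditioning on $\min(N,2)$ gives, for all ID inputs,

$$I(S)\le H(Y)\le\Big[(1-1/k)^{k-1}+\binom k2\sqrt{2\delta}\Big]\ln q+O_{k,\delta}(1).$$

Let $q\to\infty$, then $\delta\to0$, and then $k\to\infty$. With part (a), this proves the first limit.

For a Gaussian input take $k=2$. If the variance exceeds a constant depending on $\delta$, all points are light, and (15) gives $H(Y)\le\ln2+\sqrt{2\delta}\ln q$. For smaller variances, $H(Y)\le\ln2+H(\operatorname{round}S)=O_\delta(1)$. This proves the second limit. ∎

**Remark 2.** Letting $\theta\to0$ in (14) shows that $C_{\rm ID}$ and $C$ have the same slope at zero. The minimum energy per unit of information is therefore unaffected by the lack of coordination. For additive noise the rate loss is also at most half a bit, because Gaussian inputs already come that close to capacity [19].

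## VII. One-Bit Receivers

Let $Y=\operatorname{sign}(S+Z)$ with $Z\sim\mathcal N(0,1)$.

**Theorem 5.** As $P\to\infty$,

$$\ln2-C(P)=e^{-(1+o(1))P/2},\qquad \ln2-C_{\rm ID}(P)=e^{-(1+o(1))P/(8\ln2)},$$

while $\ln2-C_{\rm G}(P)\ge c/\sqrt P$ for some $c>0$. As the rate approaches one bit, the ratio of the powers required by U-RA and by scheduled access thus tends to $4\ln2$. $\square$

*Proof.* With $\Phi$ the standard normal distribution function,

$$\ln2-I(S)=\big[\ln2-h_2(\mathbb E\Phi(S))\big]+\mathbb E\,h_2(\Phi(S)).\tag{16}$$

Both terms are nonnegative. The function $h_2(\Phi(s))$ decreases in $|s|$ and equals $e^{-(1+o(1))s^2/2}$ as $|s|\to\infty$.

*Achievability.* For $C$, take $S=\pm\sqrt P$ with equal probabilities. For $C_{\rm ID}$, take

$$S=b(2N-1),\qquad N\sim\text{Poisson}(\ln2),\qquad b^2=\frac{P}{4\ln2}.\tag{17}$$

This input has variance $P$, a uniform sign, and $|S|\ge b$. Hence $|\mathbb E\Phi(S)-1/2|\le\Phi(-b)$, and (16) is at most $e^{-(1+o(1))b^2/2}$.

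*Converse.* Any time sharing in (2) gives weight at least $\epsilon/(1+\epsilon)$ to laws of variance at most $(1+\epsilon)P$. It therefore suffices to treat a single law of variance at most $P$.

Suppose that (16) is at most $e^{-u^2P/2}$ along a sequence $P\to\infty$, where $u>0$. Then $\mathbb P(|S|\le u'\sqrt P)\to0$ for every $u'<u$, and $\mathbb P(S>0)\to1/2$. The variables $S/\sqrt P$ have variance at most one and substantial mass on both sides of zero, so they are tight. Any limit $X$ has variance at most one and mass $1/2$ on each of $(-\infty,-u]$ and $[u,\infty)$. Thus $u^2\le1$, which settles $C$.

If the inputs are ID, so is $X$. Its support avoids $(-u,u)$, so it has no Gaussian component. Let $x\ne0$ lie in the support of its Lévy measure. Splitting off the compound Poisson part with jumps near $x$ shows that the support of $X$ is closed under adding $x$. If $|x|<2u$, repeated addition from the appropriate side would enter $(-u,u)$.

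All jumps therefore have magnitude at least $2u$, and $X$ is a shifted compound Poisson variable with some total rate $\theta$. It has an atom of mass at least $e^{-\theta}$, so $\theta\ge\ln2$. Hence

$$1\ge\operatorname{Var}X\ge4u^2\ln2,$$

which settles $C_{\rm ID}$.

Finally let $S\sim\mathcal N(a,v)$ with $v\le P$. If $|a|\ge\sqrt{1+v}$, the first term of (16) is bounded away from zero, since $\mathbb E\Phi(S)=\Phi(a/\sqrt{1+v})$. Otherwise $\mathbb P(|S|\le2)\ge c'/\sqrt{1+v}$, and the second term gives the stated bound. ∎

**Remark 3.** With the input (17), the receiver observes, up to rare errors, whether at least one user sent a pulse. An OR-channel, the kind used as the outer channel in [1], thus attains the optimal exponent for one-bit reception. Gaussian inputs do not.

## VIII. Summary and Outlook

We have determined the U-RA capacity of every regular adder channel in the limit (1). The absence of coordination amounts to one restriction: the aggregate input must be infinitely divisible. Below saturation, this restriction costs nothing exactly when Gaussian inputs are optimal, which explains the AWGN conclusion of [1]. In the worst case it costs the same factor $1/e$ as on the collision channel.

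Several questions remain open. The constant in the decoding time is large, because the inner decoder is a table. We do not have an efficient method for evaluating $C_{\rm ID}$ in general. We do not know whether the exceptional power in Corollary 2 can occur, or whether Theorem 2(b) extends to all regular channels. User-dependent fading is outside our model, since the output then depends on more than the sum of the transmitted symbols.

## Appendix A: Proof of Lemma 1

Partition $\mathbb R$ into intervals of length $\delta$, and let $V$ be the integer index of the interval containing $S$. Then

$$0\le I(S;Y)-I(V;Y)=I(S;Y|V)\le\omega(\delta).\tag{18}$$

We also use the standard bound for integer-valued variables,

$$H(V)\le\tfrac12\ln\big(2\pi e(\operatorname{Var}V+\tfrac1{12})\big).\tag{19}$$

(a) Fix $\delta$ with $\omega(\delta)<\infty$. Apply (18) and (19), noting that $\operatorname{Var}V\le2\delta^{-2}\operatorname{Var}S+2$.

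(b) Apply Pinsker's inequality to an input uniform on $\{s,s'\}$. The total variation distance between $W(\cdot|s)$ and $W(\cdot|s')$ is then at most $\sqrt{2\omega(|s-s'|)}$.

(c) Fix $\delta$. By averaging over shifts of the partition, we can choose a shift for each $j$ such that

$$\mathbb P(V_j\ne V_j')\le\mathbb E\min(1,|S_j-S_j'|/\delta)\to0.$$

By (b), the total variation distance $\tau_j$ between the laws of $(V_j,Y_j)$ and $(V_j',Y_j')$ tends to zero. Couple these pairs so that they differ on an event $E_j$ of probability $\tau_j$. Conditioning on its indicator gives

$$H(V_j|Y_j)-H(V_j'|Y_j')\le h_2(\tau_j)+\tau_jH(V_j|E_j).$$

The variance of $V_j$ given $E_j$ is at most $\operatorname{Var}V_j/\tau_j$. By (19), the right side tends to zero. The same argument applies with the pairs exchanged, and with the outputs omitted. So $I(V_j;Y_j)-I(V_j';Y_j')\to0$.

By (18), $\limsup|I(S_j)-I(S_j')|\le\omega(\delta)$. Now let $\delta\to0$. ∎

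## Appendix B: Proofs of Corollaries 1 and 2

We first recall the Kuhn–Tucker condition. Suppose that $\mu=\mathcal N(0,v)$, $v>0$, maximizes $I(S)-\lambda\mathbb ES^2$, with value $\Gamma$ and output law $Q$. Then

$$D\big(W(\cdot|s)\,\|\,Q\big)=\Gamma+\lambda s^2\quad\text{for almost all }s.\tag{20}$$

To see this, take a set $E$ with $\mu(E)>0$. Let $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\mu(\cdot|E)$ have output law $Q_\epsilon$. Then

$$I(\mu_\epsilon)=\int D\big(W(\cdot|s)\|Q\big)\,d\mu_\epsilon(s)-D(Q_\epsilon\|Q),$$

and $D(Q_\epsilon\|Q)\le\chi^2(Q_\epsilon\|Q)\le\epsilon^2/\mu(E)$. Letting $\epsilon\to0$ shows that the average of $D(W(\cdot|s)\|Q)-\lambda s^2$ over each such $E$ is at most $\Gamma$. Its overall average is $\Gamma$, so (20) follows.

*Proof of Corollary 1.* Suppose $C_{\rm ID}(P)=C(P)$, and use the notation from the proof of Theorem 3. Then $C_{\rm G}(P)=C(P)$, which is positive by concavity and the non-saturation assumption. Apply (13) to nearly optimal Gaussian time sharing. This gives laws $\mathcal N(a_j,v_j)$ with deficiency tending to zero and information at least $C(P)/2$. By (10) and Lemma 1(c), we may assume $v_j\to v\in(0,\infty)$.

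By Lemma 1(b) and the Arzelà–Ascoli theorem, a subsequence of the channels $W(\cdot|a_j+s)$ converges pointwise in $s$ to a channel $W^*$. Since the output is finite, the mutual information of each fixed input also converges. On $W^*$, every input thus satisfies $I(S)-\lambda\mathbb ES^2\le\Gamma$. By Lemma 1(c), $\mathcal N(0,v)$ attains equality.

So (20) holds for $W^*$. Its left side is at most $\max_{y:Q(y)>0}\ln(1/Q(y))$ almost everywhere, while its right side is unbounded. This is a contradiction. ∎

*Proof of Corollary 2.* We may centre $Z$, which does not change $\sigma_*^2$. Let $Y_v=Z+S$ with independent $S\sim\mathcal N(0,v)$, and let $\mathcal F(v)$ be the Fisher information of $Y_v$. We use two classical facts [20].

- De Bruijn's identity: $\frac{d}{dv}h(Y_v)=\mathcal F(v)/2$.
- Stam's inequality: for $0<v_1<v_2$, we have $1/\mathcal F(v_2)\ge1/\mathcal F(v_1)+v_2-v_1$, with equality only if $Y_{v_1}$ is Gaussian.

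Since $Z$ is not Gaussian, characteristic functions show that no $Y_v$ is Gaussian. Hence

$$\sigma^2(v):=1/\mathcal F(v)-v$$

is strictly increasing. The bounds $1/\operatorname{Var}Y_v\le\mathcal F(v)\le1/v$ then give $0<\sigma^2(v)<\operatorname{Var}Z$. It remains to prove that $C_{\rm ID}(P)=C(P)$ implies $\sigma^2(P)=\sigma_*^2$.

The two facts show that $I(\mathcal N(0,v))$ is increasing and concave in $v$. It is also unbounded, so Theorem 3 applies. Equality of the capacities therefore means that $\mathcal N(0,P)$ achieves $C(P)$. This input maximizes $I(S)-\lambda\mathbb ES^2$ for a supporting slope $\lambda$. Varying its variance gives $\lambda=\mathcal F(P)/2$.

Let $f$ be the density of $Y_P$ and put $f_0=(2\pi P)^{-1/2}$. Then $0<f<f_0$, and we define

$$u(y)=\sqrt{\ln(f_0/f(y))}.$$

Bayes' rule gives

$$\frac{f'(y)}{f(y)}=-\frac{\mathbb E[S|Y_P=y]}{P},\qquad\mathbb E\big[e^{S^2/(2P)}\,\big|\,Y_P=y\big]=\frac{f_0}{f(y)}.$$

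By Jensen's inequality, $|\mathbb E[S|Y_P=y]|\le\sqrt{2P}\,u(y)$. Hence $|u'|\le(2P)^{-1/2}$.

Condition (20) reads $\mathbb E\,u(s+Z)^2=\lambda s^2+\text{const}$. Since $u$ is Lipschitz and $Z$ has finite variance, the triangle inequality in $L^2$ gives $u(s)=\sqrt\lambda\,|s|+O(1)$. So $\mathbb Ee^{tY_P^2}$ is finite for $t<\lambda$ and infinite for $t>\lambda$.

On the other hand, a Gaussian integral gives, for every $z>0$,

$$\mathbb E\exp\frac{Y_P^2}{2(P+z)}=\sqrt{\frac{P+z}{z}}\;\mathbb E\exp\frac{Z^2}{2z}.$$

Comparing the two finiteness thresholds yields $\sigma_*^2=1/(2\lambda)-P=\sigma^2(P)$. ∎
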